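\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newtheorem*{conda}{Condition A}
\newtheorem*{condb}{Condition B}
\newtheorem*{condtone}{Condition T1}
\newtheorem*{condttwo}{Condition T2}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{Truth-telling Reservations in the Core for Independent Users:\\
Unit Demands and Large Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator reserves a resource for risk-neutral users whose demands
are independent and whose forecasts are private. We ask whether he can
elicit the forecasts, buy at the first-best cost, break even, and charge
every group of users no more than it would expect to spend on its own.
We show that all four requirements can be met exactly in two settings.
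With two periods and unit demands, an explicit option contract meets
them in dominant strategies for any number of users. With any fixed
number of periods and bounded integer demands, they are met in ex post
equilibrium in every sufficiently large pool, provided that a designated
constant fraction of the users satisfy a nondegeneracy condition. The
other users may have arbitrary finite information structures, and the
budget balances on every path. If demands can be correlated, no
mechanism whose expected charges depend only on the joint distribution
of demand meets the requirements, even for three users.
\end{abstract}

\pagebreak
\section{Introduction}

Users with bursty demand can save money by reserving together, since
their peaks seldom coincide. Realizing the saving requires forecasts
that only the users possess. Wu, Zhang and Huberman \cite{wu-05} proposed
that a coordinator obtain these forecasts by selling options whose prices
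reward honesty. They required that the coordinator not lose money and
that each user prefer him to the provider, and they extended their
contracts to forecasts that change over time.

Their coordinator is shown to be profitable only in the limit of many
users, where the cost of aggregate uncertainty can be neglected. He then
collects a fixed margin from each user, although the cost per user of
covering the uncertainty tends to zero. Any large group of his customers
could therefore do better by forming a pool of its own. To survive such
competition a coordinator must divide the true cost of the pool so that
no group wants to leave. In the language of cooperative games, his
expected charges must lie in the \emph{core}.

Much is known about this core when the demand distributions are public.
It is nonempty \cite{hartman-00, muller-02}, and a point in it is
obtained by charging for demand at the shadow prices of the purchasing
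problem \cite{chen-09}. Under further conditions these charges also fall
as the pool grows \cite{blier-26, chen-19}. For private distributions,
Norde, \"Ozen and Slikker \cite{norde-16} construct sharing schemes with
several fairness properties under which truthful forecasting is an
equilibrium. Khazaei and Zhao \cite{khazaei-18} give a bidding game for
renewable power producers whose Nash equilibrium is efficient and in the
core, but a producer's equilibrium bid depends on the others'
distributions. For information that arrives over time, Athey and Segal
\cite{athey-13} obtain efficiency and budget balance in Bayesian
equilibrium, without coalitional constraints. In general games the core
conflicts even with monotonicity requirements \cite{csoka-16, young-85}.
We know of no earlier reservation mechanism that is truthful, efficient
and in the core on either of the domains treated here.

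We begin with the two period model of \cite{wu-05}. We prove that a
user's bill at the shadow prices is a concave function of his own
probability, even though his report moves those prices. This yields an
option contract that is truthful in dominant strategies, efficient,
budget balanced in expectation and in the core, for every number of users
and all probabilities (Theorem~\ref{th:two}).

Our main result concerns many periods, many units, and a coordinator who
pays for each addition to his holdings at the current price. We show that
in a large pool the shadow prices are closely matched by a weighted sum
of squared forecast errors. The weight of a period is determined by the
chance that it is the last one in which the coordinator reserves. The
mismatch turns out to be small enough to be absorbed without violating
any coalition's constraint. This gives exact truthfulness, efficiency,
budget balance and stability in all sufficiently large finite pools in
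which a designated constant fraction of the users remain uncertain until
the end, in a sense made precise below (Theorem~\ref{th:multi}). The
classical impossibility of balanced efficient mechanisms \cite{green-79}
does not apply, because every demand is served and realized demand is
evidence about the forecast.

Finally we examine the role of independence. With a common shock, the
requirements are incompatible for three unit demand users, among
mechanisms whose expected charges depend only on the joint distribution
of demand (Theorem~\ref{th:no}).

\section{The Two Period Model}

Let $N=\{1,\dots,n\}$ be a set of risk-neutral users. User $i$ needs
$X_i\in\{0,1\}$ units in period 2. The $X_i$ are independent, and only
user $i$ knows $p_i=\Prob(X_i=1)$. A unit costs $1$ in period 1 and $C>1$
in period 2, and unused units are lost. Write $X_S=\sum_{i\in S}X_i$. A
group $S$ whose members share their information can cover its demand at
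expected cost
\begin{equation}\label{eq:cost}
c(S)=\min_{K\ge0}\big\{K+C\,\E(X_S-K)^+\big\}
=\sum_{k\ge1}\min\{1,\,C\,\Prob(X_S\ge k)\}.
\end{equation}

\subsection{The coordinator game}

The game is that of \cite{wu-05}, except that the purchase and the prices
may depend on all the reports.
\begin{enumerate}
\item (Period 1) Each user reports a probability $q_i$, and the
coordinator reserves $K$ units.
\item (Period 2) Users claim their units, and the coordinator buys any
shortfall at price $C$. A user must claim what he needs and may claim
more.
\item (Period 2) User $i$ pays $f_i$ if he claimed a unit and $g_i$ if he
did not.
\end{enumerate}
Let $w_i$ be the expected payment of user $i$ when everyone is truthful,
and let $w(S)=\sum_{i\in S}w_i$. We keep the names of the four conditions
in \cite{wu-05}, but ask for much more in the first two.

\begin{conda}
The coordinator buys optimally and breaks even: his expected outlay is
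$c(N)$, and $w(N)=c(N)$.
\end{conda}
\begin{condb}
No group gains by leaving: $w(S)\le c(S)$ for all $S\subseteq N$.
\end{condb}
\begin{condtone}
Whatever the users' private information, if the others are truthful then
no user can lower his expected payment by misreporting.
\end{condtone}
\begin{condttwo}
This remains true if he may also claim units that he does not need.
\end{condttwo}

Define the ramp function
\[
\ell(y)=\min\{1,\,(y+1)^+\}.
\]
The support of $X_N$ is an interval of integers. Hence
$x\mapsto\E\,\ell(X_N-x)$ falls continuously from $1$ to $0$, strictly
while it is between these values. Let $\kappa$ be the unique solution of
\begin{equation}\label{eq:kappa}
C\,\E\,\ell(X_N-\kappa)=1,
\end{equation}
and put
\[
K=\lfloor\kappa\rfloor,\qquad Z=C\,\ell(X_N-\kappa),\qquad
e_i=\E[X_iZ].
\]
The shadow price $Z$ is $C$ when $X_N>K$ and $0$ when $X_N<K$. Since
$0\le Z\le C$ and $\E Z=1$, every group $S$ and reservation $K'$ satisfy
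\begin{equation}\label{eq:dual}
K'+C\,\E(X_S-K')^+\ \ge\ \E\big[ZK'+Z(X_S-K')\big]=e(S),
\end{equation}
with equality for $S=N$ and $K'=K$. Thus $K$ is optimal and the charges
$e_i$ satisfy Conditions A and B. This is the duality argument of
\cite{chen-09}. The question is whether these charges can be collected
from users who are free to lie.

\subsection{The shadow price contract as an option}

Compute $\kappa$ and $K$ from the reports, and reserve $K$ units. For a
given user $i$ write $q=q_i$, and let $Y$ be the total demand of the
others, distributed according to their reports. Put
\[
\pi_k=\Prob(Y=k),\qquad H(x)=\E\,\ell(Y-x),
\]
\[
y=H(\kappa-1),\qquad z=H(\kappa),\qquad
\gamma=\frac{q\pi_{K-1}}{q\pi_{K-1}+(1-q)\pi_K}.
\]
The denominator is the reported probability that $X_N=K$, which is
positive. User $i$ is sold an option with premium and exercise price
\begin{equation}\label{eq:option}
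g_i=Cq\gamma(y-z),\qquad f_i-g_i=C\big[(1-\gamma)y+\gamma z\big].
\end{equation}
The premium is nonnegative and the exercise price lies in $[0,C]$.

\begin{theorem}\label{th:two}
For two periods and independent unit demands, the contract
(\ref{eq:option}) satisfies Conditions A, B, T1 and T2 for all $n$, all
$C>1$ and all $p\in[0,1]^n$. Truth-telling is a dominant strategy.
\end{theorem}

\begin{proof}
Fix the other reports. Let $s(q)$ be the exercise price and let
$w(q)=Cqy$. Then $g_i+qs(q)=w(q)$. When everyone is truthful this equals
$e_i$, which gives A and B. Since $s\ge0$, claiming an unneeded unit
never helps. A user with probability $p$ who reports $q$ expects to pay
$w(q)+s(q)(p-q)$, so it remains to prove
\begin{equation}\label{eq:tangent}
w(p)\le w(q)+s(q)(p-q).
\end{equation}
This is the usual tangent condition for a proper scoring rule
\cite{savage-71}.

Eq.~(\ref{eq:kappa}) reads $qy+(1-q)z=1/C$. We have $y>z$, since
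otherwise $H$ would be flat at the level $1/C$. So $\kappa$ is continuous
and strictly increasing in $q$, and is an integer for only finitely many
$q$. The slope of $H$ on $(k,k+1)$ is $-\pi_k$. Away from those finitely
many points, differentiation gives
\[
\kappa'=\frac{y-z}{q\pi_{K-1}+(1-q)\pi_K},\qquad
w'(q)=C\big(y-q\pi_{K-1}\kappa'\big)=s(q).
\]

We next show that $s$ is nonincreasing. The sequence $\pi_k$ is a
convolution of Bernoulli distributions and is therefore log-concave. That
is, $\pi_{k-1}/\pi_k$ increases from $0$ to $\infty$ as $k$ runs from
$\min Y$ to $\max Y+1$. For $0<q<1$,
\[
\frac{\gamma}{1-\gamma}=\frac q{1-q}\cdot\frac{\pi_{K-1}}{\pi_K},
\]
while $\gamma=q$ at the two endpoints. As $K$ is nondecreasing in $q$, so
is $\gamma$. Raising $q$ thus weakly lowers both $y$ and $z$, and moves
weight in (\ref{eq:option}) toward the smaller of the two. Hence $s$ is
nonincreasing, and $w(p)-w(q)=\int_q^p s\le s(q)(p-q)$.
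\end{proof}

\begin{example}
Ten users each have $p_i=0.1$, and $C=5$. The coordinator reserves two
units. Each user pays a premium of about $0.032$ for the right to buy at
about $2.11$. His expected cost is $0.242$, against $0.5$ on his own.
\end{example}

\noindent\underline{Remark:} An approximation to $e$ would not do here.
Suppose that $\Prob(X_N>k)=1/C$ for some integer $k$, as can happen for
every $n$. Then $Z=C\cdot1[X_N>k]$, and (\ref{eq:dual}) is an equality
for $K'=k$ and each $S=N\setminus\{i\}$. Conditions A and B force
$w_i\ge e_i$ for all $i$, and hence $w=e$.

\section{A Multi Period Reservation in the Core}

\subsection{The information structure}

There are now $m\ge2$ periods, with unit prices $1=C_1<C_2<\dots<C_m$.
User $i$ needs $X_i\in\{0,\dots,d\}$ units in period $m$. His private
information is a finite probability tree. He is at its root in period 1,
moves privately to a random child in each later period, and finds $X_i$
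written on the leaf that he reaches in period $m$. Different users move
independently. The coordinator knows neither the trees nor a prior over
them.

We write $\E_t$, $\Prob_t$ and $\Var_t$ for conditioning on all users'
histories through period $t$, and put
\[
\mu_{it}=\E_tX_i,\qquad \mu_{St}=\E_tX_S,\qquad
V_{it}=\E(X_i-\mu_{it})^2 .
\]
Thus $V_{it}\le V_{i1}=\Var X_i$. A \emph{policy} for $S$ is a sequence
of holdings $0=K_0\le K_1\le\dots\le K_m$, with $K_t$ known in period $t$
and $K_m\ge X_S$. It may use independent randomization. Its cost is
$\sum_tC_t(K_t-K_{t-1})$, and $c(S)$ is the least expected cost of a
policy. The four conditions keep their meaning, with expectations taken
in period 1. T1 and T2 now cover all dynamic reporting strategies.

Some of the users will have to be uncertain in one of two ways. Let
$\|x\|$ denote the distance from $x$ to the nearest integer, and fix
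$\epsilon>0$.
\begin{itemize}
\item[(U1)] After each of the user's period $m-1$ histories, his demand
has three values, two of them consecutive, that each have conditional
probability at least $\epsilon$.
\item[(U2)] We have $m\ge3$. After each of the user's period $m-1$
histories, his demand has two consecutive values that each have
conditional probability at least $\epsilon$. After each period $m-2$
history, $\Prob_{m-2}(\|\mu_{i,m-1}-x\|\ge\epsilon)\ge\epsilon$ for every
real $x$.
\end{itemize}
The second alternative accommodates unit demands. It asks that the user
learn something, but not everything, in period $m-1$.

\begin{example}
The conference traveler of \cite{wu-05} lives for three periods. In
period 2 his probability of needing a ticket becomes $0.6$ with
probability $0.7$, and $0.2$ otherwise. He satisfies (U2) with
$\epsilon=0.2$.
\end{example}

\subsection{The coordinator's purchases}

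As in other models with several ordering dates \cite{wang-12}, it is
optimal to buy up to a threshold in each period. For a nonempty pool
$R\subseteq N$, define backward in time
\[
D_m(x)=C_m\,\ell(X_R-x),\qquad G_t(x)=\E_tD_{t+1}(x),\qquad
D_t(x)=\min\{C_t,G_t(x)\}
\]
for $t<m$. The function $G_t$ is continuous and nonincreasing, equals
$C_{t+1}$ for $x\le0$, and vanishes for large $x$. Let $b_t>0$ be the
largest solution of $G_t(b_t)=C_t$. Writing $\vee$ for the maximum, we
have $D_t(x)=G_t(x\vee b_t)$, and so by induction
\begin{equation}\label{eq:G}
G_t(x)=\E_t\,D_m(x\vee b_{t+1}\vee\dots\vee b_{m-1}).
\end{equation}
Let $\kappa=b_1\vee\dots\vee b_{m-1}$, let $\tau$ be the first period
with $b_\tau=\kappa$, and let $Z=D_m(\kappa)$. We add a superscript $R$
when the pool needs to be named. By independence these quantities depend
only on the trees and histories of the members of $R$.

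\begin{lemma}\label{lm:dual}
The policy $K_t=\lfloor b_1\vee\dots\vee b_t\rfloor$ for $t<m$, with
$K_m=K_{m-1}\vee X_R$, is optimal for $R$. Moreover $\E Z=1$, and
$\E[X_SZ]\le c(S)$ for all $S\subseteq R$, with equality for $S=R$.
\end{lemma}

\begin{proof}
Let $Z_t=\E_tZ$. For $t<m$, Eq.~(\ref{eq:G}) gives
$Z_t=G_t(b_1\vee\dots\vee b_t)\le C_t$, with equality when $b_t$ is the
running maximum. In particular $Z_1=1$. Also $0\le Z_m\le C_m$. For any
policy for $S$, the expected cost exceeds $\E[X_SZ]$ by
\begin{equation}\label{eq:gap}
\sum_{t=1}^m\E\big[(C_t-Z_t)(K_t-K_{t-1})\big]+\E\big[Z(K_m-X_S)\big],
\end{equation}
in which every integrand is nonnegative. For $S=R$ and the stated policy
they all vanish. Indeed, a purchase in period $t<m$ occurs only when
$b_t$ is the running maximum. A purchase in period $m$ requires
$X_R>\kappa$, so that $Z=C_m$. An unused unit requires $X_R\le\kappa-1$,
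so that $Z=0$.
\end{proof}

As before we write $e_i=\E[X_iZ^N]$. The weights of our contract will be
\begin{equation}\label{eq:beta}
\beta_t^R=C_m\,\Prob\big(X_R=\lfloor\kappa^R\rfloor,\ \tau^R=t\big),
\qquad t=1,\dots,m-1 .
\end{equation}
This is the spot price times the probability that the reserve is exactly
used up and that its threshold was last raised in period $t$.

\subsection{The multi period coordinator game}

Before the game the coordinator announces a number $\eta>0$ and a set
$U\subseteq N$ of $u\ge2$ users, called \emph{underwriters}. He may take
$U=N$, in which case all users are treated alike. Assume $n\ge3$.

\begin{enumerate}
\item (Period 1) Each user reports a tree. For each pair $i\ne j$ the
coordinator computes, from the trees of the other $n-2$ users,
\[
\lambda_t^{ij}=\min\Big\{\beta_t^{N\setminus\{i,j\}}+\frac\eta{\sqrt n},\
\frac1{2dm}\Big\}.
\]
\item (Periods $t=1,\dots,m-1$) Each user names his current node, which
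is the root or a child of the node he named last. Let $q_{it}$ be the
expected demand at that node of his reported tree. The coordinator
follows the policy of Lemma~\ref{lm:dual} for the reported trees and
nodes.
\item (Period $m$) Each user claims $x_i\in\{X_i,\dots,d\}$ units, and
the coordinator buys any shortfall.
\item (Period $m$) Each underwriter pays the fraction $1/u$ of the
coordinator's outlay. Each user $i$ pays $Q_i^j/u$ to each underwriter
$j\ne i$, where
\begin{equation}\label{eq:Q}
Q_i^j=x_i+\sum_{t=1}^{m-1}\lambda_t^{ij}\,(x_i-q_{it})^2 .
\end{equation}
\end{enumerate}

The devices that make this game truthful are familiar: quadratic scores
\cite{brier-50, wu-05}, scores paid to other participants
\cite{kilgour-04}, a share of the common cost \cite{athey-13}, and prices
computed from the reports of others \cite{segal-03}. The substance of the
next theorem is that the weights (\ref{eq:beta}) put the outcome in the
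core.

\begin{theorem}\label{th:multi}
Fix $m$, $d$, the prices $C_1,\dots,C_m$ and $\epsilon>0$, and let the
users be independent.
\begin{itemize}
\item[(i)] For all trees, the mechanism satisfies Conditions A, T1 and
T2. The users' net payments add up to the coordinator's outlay on every
path.
\item[(ii)] There are $\eta>0$ and $n_0$, depending only on the fixed
parameters, such that Condition B holds whenever $n\ge n_0$,
$u\ge\epsilon n$, and the underwriters all satisfy (U1) or all satisfy
(U2). The trees of the other users are arbitrary.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Transfers between users cancel, and Lemma~\ref{lm:dual} gives
Condition A. Suppose that everyone except $i$ is truthful. What $i$
receives from the others does not depend on his messages, and neither do
the weights $\lambda_t^{ij}$. Because of the cap on the weights, $Q_i^j$
is increasing in $x_i\in[0,d]$. Since $q_{it}$ is known in period $t$,
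\[
\E Q_i^j\ \ge\ \mu_{i1}+\sum_t\lambda_t^{ij}
\big[V_{it}+\E(q_{it}-\mu_{it})^2\big],
\]
with equality if $x_i=X_i$. So truthful behavior minimizes $\E Q_i^j$,
and any distortion of a forecast strictly increases it. Finally, whatever
$i$ does, the coordinator's purchases form a policy for $N$. Their
expected cost is at least $c(N)$, which is what truthful behavior
achieves.

(ii) We use two estimates from the Appendix. Lemma~\ref{lm:price} says
that, uniformly in the trees and in $i\ne j$,
\begin{equation}\label{eq:price}
e_i=\mu_{i1}+\sum_{t=1}^{m-1}\beta_t^{N\setminus\{i,j\}}V_{it}
+o(n^{-1/2})\Var X_i ,
\end{equation}
and that the weights in this formula are $O(n^{-1/2})$.
Lemma~\ref{lm:slack} says that for a constant $a>0$, all large $n$ and
all $S\subseteq N$,
\begin{equation}\label{eq:slack}
c(S)-e(S)\ \ge\ a\,\frac{|U\setminus S|\,\Var X_S}{n^{3/2}} .
\end{equation}
Neither estimate involves $\eta$. Take $\eta=a\epsilon/m$, and let
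$\xi_i^j=\E Q_i^j-e_i$ under truthful play. For large $n$ the cap on the
weights is inactive. Since
$\Var X_i\le\sum_tV_{it}\le(m-1)\Var X_i$, Eq.~(\ref{eq:price}) gives
\[
0\le\xi_i^j\le m\eta\,n^{-1/2}\Var X_i .
\]
If all the $\xi_i^j$ were zero, every user would expect to pay $e_i$. For
an underwriter this is the identity
$[c(N)+(u-1)e_i-e(N\setminus\{i\})]/u=e_i$. The excess payments
$\xi_i^j/u$ cancel within $S$, and those flowing into $S$ are
nonnegative. Therefore
\[
w(S)-e(S)\le\frac1u\sum_{i\in S}\ \sum_{j\in U\setminus S}\xi_i^j
\le\frac{m\eta}{\epsilon}\cdot\frac{|U\setminus S|\Var X_S}{n^{3/2}}
\le c(S)-e(S).\qedhere
\]
\end{proof}

\section{Mechanism Behavior}

\subsection{The user's bill}

A user who is not an underwriter pays the period 1 price for what he
consumes, plus a charge for each of his forecast errors. His bill is
nonnegative and, once the trees are reported, depends only on his own
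actions. For him truth-telling is dominant. An underwriter also shares
the pool's gain or loss, so his realized net payment can be negative.

The two period tariff of \cite{wu-05} can be written as
$x+\frac k2(x-q)^2$ with $k\ge1$, and their multi period tariff averages
this expression over the successive reports. It thus has the same form as
(\ref{eq:Q}). Eq.~(\ref{eq:price}) shows that this form, which they chose
for simplicity, is the one that shadow prices take in the large pools of
Theorem~\ref{th:multi}. It also identifies the weights, which are of
order at most $n^{-1/2}$.

\subsection{Correlated demands}

Return to two periods and unit demands, and suppose that a common state
$\omega$, uniform on $[0,1]$, is observed in period 2. User $i$ privately
knows a step function $p_i(\omega)$. Given $\omega$, the demands are
independent with these probabilities. Payments may depend on all reports,
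all claims and $\omega$. Call a mechanism \emph{distribution-based} if
its truthful expected payments $w_i$ depend only on the joint
distribution of $(X_1,\dots,X_n)$. The shadow price charges have this
property, as does every rule computed from the costs $c(S)$.

\begin{theorem}\label{th:no}
In the common state model with three users and any $C>1$, no
distribution-based mechanism satisfies Conditions A, B and T1.
\end{theorem}

\begin{proof}
Let $\alpha=1/C$ and let $\delta>0$ be small. For a nonnegative vector
$z=(z_0;z_1,z_2,z_3)$ with entries at most $17$ and
$z_0\le z_1+z_2+z_3$, define a joint distribution as follows. All three
users need a unit with probability $\alpha-\delta z_0$. Exactly the two
users other than $k$ need one with probability $\delta z_k$. The
remaining mass is assigned so that each marginal probability is
$\alpha+(1-\alpha)/4$. This is possible because the four remaining
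probabilities all tend to $(1-\alpha)/4$ as $\delta\to0$. By
(\ref{eq:cost}),
\[
c(\{k\})=1,\qquad c(N\setminus\{k\})=2-C\delta(z_0-z_k)^+,\qquad
c(N)=3-C\delta z_0 .
\]
Put $y_k(z)=(1-w_k)/(C\delta)$. Conditions A and B imply
\begin{equation}\label{eq:y}
0\le y_k\le z_k,\qquad y_1+y_2+y_3=z_0 .
\end{equation}

For a fixed report, the expected payment of user $k$ is affine in his
true function $p_k$. By T1, $w_k$ is a minimum of such affine functions,
so it is concave in $p_k$. Now consider a segment on which $z_0-z_k$ is
constant. Along it the joint distribution of the other two demands is
constant, and can be realized by fixed step functions with values $0$ and
$1$. Let $p_k$ be the conditional probability that $X_k=1$ given those
two demands. It varies affinely along the segment, so $y_k$ is convex
there.

On the segment from $(7;3,2,2)$ to $(17;3,12,12)$ both $z_0-z_2$ and
$z_0-z_3$ are constant. Hence $y_1=z_0-y_2-y_3$ is concave on it. By
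(\ref{eq:y}), $y_1\ge3$ at the first endpoint and $y_1\ge0$ at the
second. One tenth of the way along, at $(8;3,3,3)$, we get $y_1\ge2.7$.
The same argument applies to $y_2$ and $y_3$ at this point. Their sum is
then at least $8.1$, contradicting (\ref{eq:y}).
\end{proof}

\section{Conclusion}

For independent users, private forecasts need not keep a reservation pool
from being efficient, self-financing and stable against every coalition.
With two periods and unit demands this holds for every pool, because the
shadow price bill is itself a proper scoring rule. With many periods and
bounded demands it holds for all sufficiently large pools that contain a
designated constant fraction of uncertain users. Under correlation it
fails for distribution-based mechanisms.

Our proof gives no explicit value of $n_0$, and it leaves open whether
the four conditions can be met in every pool of independent users when
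$d\ge2$ or $m\ge3$. Condition B concerns groups that leave at the outset.
Groups that leave after receiving news, and joint misreports by users who
stay, are natural subjects for further work.

\section*{Appendix}

We assume the hypotheses on $U$ in Theorem~\ref{th:multi}(ii) and let
$n\to\infty$. All $O$, $o$ and $\Omega$ estimates are uniform over trees,
histories, users and sets of users. Here $\Omega(x)$ denotes a quantity
that is at least a positive constant times $x$ for large $n$. A pool is
\emph{almost full} if it omits a bounded number of users of $N$.
Statements about such pools are asserted for every fixed bound.

\begin{lemma}\label{lm:local}
Let $B\subseteq N$ contain $r\ge1$ underwriters, and let
$P(k)=\Prob_{m-1}(X_B=k)$.
\begin{itemize}
\item[(a)] $P(k)=O(r^{-1/2})$ for all $k$.
\item[(b)] If $r\ge\epsilon n/3$, then $P(k+1)-P(k)=o(n^{-1/2})$ for all
$k$.
\item[(c)] If $r\ge\epsilon n/3$ and $L$ is fixed, then
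$P(k)=\Omega(n^{-1/2})$ for all integers $k$ with
$|k-\mu_{B,m-1}|\le L\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
This is the standard local limit argument. The conditional characteristic
function $\chi$ of an underwriter's demand satisfies
\[
|\chi(\theta)|^2\le1-2\epsilon^2(1-\cos\theta)
\le e^{-4\epsilon^2\theta^2/\pi^2},\qquad|\theta|\le\pi .
\]
That of $X_B$ is therefore at most $e^{-2r\epsilon^2\theta^2/\pi^2}$ in
modulus, and Fourier inversion gives (a). If $r\ge\epsilon n/3$, then
$\sigma^2=\Var_{m-1}X_B$ lies between $\epsilon^3n/3$ and $d^2n$. The
summands are bounded, so the central limit theorem holds along every
sequence of instances. Dominated convergence in the inversion formula
gives
\[
\sup_k\big|\sigma P(k)-\varphi\big((k-\mu_{B,m-1})/\sigma\big)\big|=o(1),
\]
where $\varphi$ is the standard normal density. This implies (b) and (c).
\end{proof}

To argue by induction we restart the purchasing problem in period $t<m$.
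Let $\kappa_t=b_t\vee\dots\vee b_{m-1}$, let $\tau_t$ be the first period
$s\ge t$ with $b_s=\kappa_t$, and put
\[
\beta_{ts}^R=C_m\,\Prob_t\big(X_R=\lfloor\kappa_t^R\rfloor,\
\tau_t^R=s\big).
\]
Thus $\kappa_1=\kappa$ and $\beta_{1s}=\beta_s$.

\begin{lemma}\label{lm:basic}
For every nonempty pool $R$ we have $b_t^R=\mu_{Rt}+O(\sqrt n)$. If $R$
is almost full, then $G_t^R$ has Lipschitz constant $O(n^{-1/2})$, all
$\beta_{ts}^R$ are $O(n^{-1/2})$, and $\beta_{tt}^R=\Omega(n^{-1/2})$.
\end{lemma}

\begin{proof}
Backward induction gives
\[
C_{t+1}\,\E_t\ell(X_R-x)\le G_t(x)\le C_m\,\E_t\ell(X_R-x).
\]
So $\E_t\ell(X_R-b_t)$ lies in $[C_t/C_m,\,C_t/C_{t+1}]\subset(0,1)$.
Since $\Var_tX_R\le d^2n$, Chebyshev's inequality gives the first claim.

The slope of $G_{m-1}$ on $(k,k+1)$ is $-C_m\Prob_{m-1}(X_R=k)$.
Truncation and averaging do not increase a Lipschitz constant. Both upper
bounds now follow from Lemma~\ref{lm:local}(a).

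For the lower bound, note that $\E_tD_m(\kappa_t)=C_t$ by (\ref{eq:G}).
On the event $\tau_t>t$, let $s$ be the first period after $t$ with
$b_s>b_t$. This is a stopping time at which
$\E_sD_m(\kappa_t)=C_s\ge C_{t+1}$. Hence
$\Prob_t(\tau_t=t)\ge1-C_t/C_{t+1}$. For a large constant $L$, the first
claim and Chebyshev's inequality show that at least half of this
probability remains if we also require
$|b_t-\mu_{R,m-1}|\le L\sqrt n$. Both events are known in period $m-1$,
so Lemma~\ref{lm:local}(c) completes the proof.
\end{proof}

We shall repeatedly use a consequence of the first claim and Chebyshev's
inequality. For any given pool $B$, the probability that one of the
numbers $\mu_{Bt}$, $X_B$, $b_t^B$ differs from $\mu_{B1}$ by more than
$L\sqrt n$ tends to zero as $L\to\infty$, uniformly. We refer to this as
\emph{tightness}.

The next lemma describes the effect of one user on the pool. The
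thresholds are of order $n$, and we need their change to within $o(1)$.

\begin{lemma}\label{lm:shift}
Let $R$ be almost full and let $1\le t\le m-1$.
\begin{itemize}
\item[(a)] Let $i\notin R$. Fix a period $t$ history, a complete history
$h_i$ of user $i$ extending it, and a number $v$ with $|v|\le1$. Put
\[
\kappa'=(b_t^R+\mu_{it}+v)\vee b_{t+1}^{R\cup\{i\}}\vee\dots\vee
b_{m-1}^{R\cup\{i\}} .
\]
Then
\begin{multline*}
\E_t\big[C_m\,\ell(X_R+X_i-\kappa')\mid h_i\big]\\
=C_t-v\beta_{tt}^R+\sum_{s=t}^{m-1}\beta_{ts}^R(X_i-\mu_{is})
+o(n^{-1/2}).
\end{multline*}
\item[(b)] For $i\notin R$ we have
$b_t^{R\cup\{i\}}=b_t^R+\mu_{it}+o(1)$.
\item[(c)] Let $t\ge2$ and fix $L$. After any period $t-1$ history, and
for any $x\ge b_{t-1}^R$, we have
$\Prob_{t-1}(|b_t^R-x|\le L)=o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use backward induction on $t$, for all almost full pools at once.
Assume (b) and (c) for periods $t+1,\dots,m-1$. For $t=m-1$ nothing is
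assumed.

(a) Say that there is a \emph{near tie} if the two largest of
$b_t^R,\dots,b_{m-1}^R$ differ by at most $d+3$. If these occur in
periods $s<s'$, then $b_{s'}^R$ is within $d+3$ of
$b_t^R\vee\dots\vee b_{s'-1}^R$. The latter number is known in period
$s'-1$ and is at least $b_{s'-1}^R$. By (c), a near tie has conditional
probability $o(1)$. Conditioning on $h_i$ changes nothing, because $i$ is
independent of $R$.

By (b) for the later periods, $\kappa'-\kappa_t^R$ is always bounded, and
in the absence of a near tie
\begin{equation}\label{eq:kprime}
\kappa'=\kappa_t^R+\mu_{is}+v\cdot1[s=t]+o(1),\qquad
\text{where } s=\tau_t^R .
\end{equation}
Conditioning on the period $m-1$ history of $R$, the expectation in (a)
becomes $\E_t[G_{m-1}^R(\kappa'-X_i)\mid h_i]$. For bounded $y$,
Lemma~\ref{lm:local}(b) gives
\[
G_{m-1}^R(\kappa_t^R+y)=G_{m-1}^R(\kappa_t^R)
-y\,C_m\Prob_{m-1}\big(X_R=\lfloor\kappa_t^R\rfloor\big)+o(n^{-1/2}).
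\]
Apply this with $y=\kappa'-X_i-\kappa_t^R$ and take expectations. The
first term on the right has expectation $C_t$ by (\ref{eq:G}). In the
second term we may use (\ref{eq:kprime}) everywhere, since by
Lemma~\ref{lm:local}(a) near ties contribute only
$o(1)\cdot O(n^{-1/2})$. This proves (a).

(b) Average (a) over $h_i$. Since $\E_t(X_i-\mu_{is})=0$ for $s\ge t$,
Eq.~(\ref{eq:G}) gives
\[
G_t^{R\cup\{i\}}(b_t^R+\mu_{it}+v)=C_t-v\beta_{tt}^R+o(n^{-1/2}).
\]
Fix $\delta\in(0,1)$. As $\beta_{tt}^R=\Omega(n^{-1/2})$, for large $n$
the right side exceeds $C_t$ at $v=-\delta$ and is below $C_t$ at
$v=\delta$. So $b_t^{R\cup\{i\}}$ is within $\delta$ of
$b_t^R+\mu_{it}$.

(c) Apply (b) to the pools $R\setminus\{k\}$ for $k\in R$. It shows that
changing the period $t$ history of one user changes $b_t^R-\mu_{Rt}$ by
$o(1)$. By the Efron--Stein inequality \cite{steele-86}, a function of at
most $n$ independent variables, each of which can change it by at most
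$\delta$, has variance at most $n\delta^2$. Hence
\begin{equation}\label{eq:es}
\Var_{t-1}(b_t^R-\mu_{Rt})=o(n).
\end{equation}
Fix a small $\delta>0$ and let $\sigma^2=\Var_{t-1}\mu_{Rt}$.

If $\sigma^2\ge\delta n$, then by (\ref{eq:es}) and the central limit
theorem $(b_t^R-\E_{t-1}b_t^R)/\sigma$ is asymptotically standard normal.
Every interval of length $2L$ then has probability $o(1)$.

If $\sigma^2<\delta n$, the conditional standard deviation of $b_t^R$ is
at most $2\sqrt{\delta n}$ for large $n$. Since $x\ge b_{t-1}^R$, the
Lipschitz bound gives
\[
C_{t-1}\ge G_{t-1}^R(x)=\E_{t-1}G_t^R(x\vee b_t^R)
\ge C_t-O(n^{-1/2})\,\E_{t-1}(x-b_t^R)^+ .
\]
So $\E_{t-1}(x-b_t^R)^+\ge a_0\sqrt n$ for a constant $a_0>0$ that does
not depend on $\delta$. For small $\delta$ it follows that
$x-\E_{t-1}b_t^R\ge a_0\sqrt n/2$. By Chebyshev's inequality the
probability in (c) is $O(\delta)$.

Since $\delta$ is arbitrary, (c) follows.
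\end{proof}

\begin{lemma}\label{lm:price}
Eq.~(\ref{eq:price}) holds, and the weights in it are $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
The bound on the weights is part of Lemma~\ref{lm:basic}. Apply
Lemma~\ref{lm:shift}(a) with $t=1$, $R=N\setminus\{i\}$ and
$v=b_1^N-b_1^R-\mu_{i1}$. Then $\kappa'=\kappa^N$, and $v=o(1)$ by part
(b). Thus
\[
\E[Z^N\mid h_i]=1+\sum_s\beta_s^R(X_i-\mu_{is})+o(n^{-1/2}).
\]
Multiply by $X_i-\mu_{i1}$ and take expectations. Using $\E Z^N=1$ and
$\E[(X_i-\mu_{i1})(X_i-\mu_{is})]=V_{is}$, we obtain
\[
e_i-\mu_{i1}=\sum_s\beta_s^RV_{is}+o(n^{-1/2})\,\E|X_i-\mu_{i1}| .
\]
If $X_i'$ is an independent copy of the integer variable $X_i$, then
\[
\E|X_i-\mu_{i1}|\le\E|X_i-X_i'|\le\E(X_i-X_i')^2=2\Var X_i .
\]

It remains to replace $R$ by $R'=R\setminus\{j\}$. By
Lemma~\ref{lm:shift}(b), $\kappa^R-\kappa^{R'}$ is bounded, and
$\tau^R=\tau^{R'}$ unless $R'$ has a near tie, which has probability
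$o(1)$. Also $\Prob_{m-1}(X_R=k)$ is an average of the numbers
$\Prob_{m-1}(X_{R'}=k-x)$ with $0\le x\le d$.
Lemma~\ref{lm:local}(a) and (b) give
$\beta_s^R-\beta_s^{R'}=o(n^{-1/2})$. This suffices because
$V_{is}\le\Var X_i$.
\end{proof}

\begin{lemma}\label{lm:slack}
There is a constant $a>0$ such that (\ref{eq:slack}) holds for all large
$n$ and all $S\subseteq N$.
\end{lemma}

\begin{proof}
Let $T=N\setminus S$, $r=|U\cap T|$ and $\sigma^2=\Var X_S\le d^2n$. By
Lemma~\ref{lm:dual} we may assume that $S$ is nonempty and $r\ge1$. Write
$\kappa$ and $Z$ for the quantities of the pool $N$, and let $(K_t)$ be
the optimal policy of the pool $S$ from Lemma~\ref{lm:dual}. Then
$c(S)-e(S)$ equals (\ref{eq:gap}).

\medskip
\noindent\emph{Case 1: $S$ contains at least half of the underwriters.}
It is enough to show that $c(S)-e(S)=\Omega(r/\sqrt n)$. Put
\[
J=X_S-K_{m-1},\qquad y=K_{m-1}+X_T-\kappa,
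\]
and let $\Delta$ be the distance from $y$ to the interval $[-1,0]$. Then
$J$ is an integer and $Z=C_m\ell(J+y)$. Keeping only the period $m$ term
and the last term of (\ref{eq:gap}),
\begin{equation}\label{eq:last}
c(S)-e(S)\ge C_m\,\E\big[J^+(1-\ell(J+y))+(-J)^+\ell(J+y)\big].
\end{equation}

Let $\mathcal E_L$ be the event that $|\kappa-\mu_{N,m-1}|$ and
$|X_T-\mu_{T,m-1}|$ are both at most $L\sqrt n$. Condition on a period
$m-1$ history and a value of $X_T$ for which $\mathcal E_L$ holds. This
fixes $y$. Since $X_S=\kappa-X_T+(J+y)$, Lemma~\ref{lm:local}(c) shows
that each integer value of $J$ with $|J+y|\le\sqrt n+1$ has conditional
probability $\Omega(n^{-1/2})$.

We claim that the sum of the bracket in (\ref{eq:last}) over these values
of $J$ is $\Omega(\min\{\Delta^2,n\})$. Suppose that $y>0$, so that
$\Delta=y$. If $\Delta\le2$, the value $J=-1$ contributes
$\min\{1,\Delta\}\ge\Delta^2/4$. If $\Delta>2$, there are at least
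$\min\{\Delta/4,\sqrt n/2\}$ integers $J$ with
$0\le J+y\le\min\{\Delta/2,\sqrt n\}$, and each contributes at least
$\Delta/2$. The case $y<-1$ is symmetric, because
$1-\ell(x)=\ell(-1-x)$. Hence for every fixed $L$,
\[
c(S)-e(S)\ge\Omega(n^{-1/2})\,
\E\big[\min\{\Delta^2,n\}\,1_{\mathcal E_L}\big].
\]
By tightness, $\Prob(\mathcal E_L)$ is as close to $1$ as we wish when
$L$ is large. It therefore suffices to find a constant $a_1>0$ with
\begin{equation}\label{eq:anti}
\Prob(\Delta\ge a_1\sqrt r)\ge a_1 .
\end{equation}

Given the period $m-1$ history, at most $2+2a_1\sqrt r$ values of $X_T$
have $\Delta<a_1\sqrt r$. By Lemma~\ref{lm:local}(a), their total
probability is at most $1/2$ if $a_1$ is small and $r$ exceeds a suitable
constant. So assume that $r$ is bounded. Choose an underwriter $k\in T$,
and condition also on $X_{T\setminus\{k\}}$.

Under (U1), $y$ has two values at least $2$ apart, each with probability
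at least $\epsilon$. One of them has $\Delta\ge1/2$, which proves
(\ref{eq:anti}).

Under (U2), $y$ has two values that differ by $1$, each with probability
at least $\epsilon$. One of them lies outside $(-1,0)$. As $y+\kappa$ is
an integer, that value has $\Delta\ge\|\kappa\|$. It remains to show that
$\Prob(\|\kappa\|\ge\epsilon/2)=\Omega(1)$. Let $R=N\setminus\{k\}$. By
tightness, for some constant $L'$ we have
$b_1^R\vee\dots\vee b_{m-2}^R\le\mu_{R,m-2}+L'\sqrt n$ with probability
at least $1/2$. By (U2),
$\Var_{m-2}\,\mu_{R,m-1}\ge(u-1)\epsilon^3=\Omega(n)$. The central limit
theorem and Lemma~\ref{lm:basic} now show that the event
\[
b_{m-1}^R>(b_1^R\vee\dots\vee b_{m-2}^R)+d+1
\]
has probability $\Omega(1)$. On this event Lemma~\ref{lm:shift}(b) gives
$\kappa=b_{m-1}^R+\mu_{k,m-1}+o(1)$. User $k$ is independent of $R$, so
(U2) gives $\|\kappa\|\ge\epsilon-o(1)$ with conditional probability at
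least $\epsilon$. This proves (\ref{eq:anti}).

\medskip
\noindent\emph{Case 2: $T$ contains at least half of the underwriters.}
It is enough to show that $c(S)-e(S)=\Omega(\sigma^2/\sqrt n)$. On every
path the cost of the policy exceeds $X_S$ by at least
\[
(K_m-X_S)+(C_2-1)(K_m-K_1)\ \ge\ \min\{1,C_2-1\}\,|X_S-K_1| .
\]
Let $W=X_S-\mu_{S1}$. Since $K_1$ is constant,
$\E|X_S-K_1|\ge\frac12\E|W|$. Independence gives
$\E W^4\le3\sigma^4+d^2\sigma^2$, and H\"older's inequality gives
$\sigma^6\le(\E|W|)^2\,\E W^4$. Thus
\[
c(S)-\mu_{S1}\ge
\frac{\min\{1,C_2-1\}\,\sigma^2}{2\sqrt{3\sigma^2+d^2}} .
\]
On the other hand $e(S)-\mu_{S1}=O(\sigma^2/\sqrt n)$ by
Lemma~\ref{lm:price}. So there is a constant $\delta>0$ such that
$c(S)-e(S)\ge\sigma^2/\sqrt n$ whenever $\sigma^2\le\delta n$ and $n$ is
large.

Finally suppose that $\sigma^2>\delta n$. By Lemma~\ref{lm:basic},
$K_1=\mu_{S1}+O(\sqrt n)$. By the central limit theorem, the event
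$X_S\le K_1-\sqrt n$ has probability $\Omega(1)$. By tightness this
remains so if, for a large constant $L$, we also require
$\kappa-X_S\le\mu_{T,m-1}+L\sqrt n$. Both events are determined by $X_S$
and the period $m-1$ history. Given these data,
Lemma~\ref{lm:local}(c) shows that $X_T\ge\mu_{T,m-1}+L\sqrt n$ with
probability $\Omega(1)$. In that case $X_N\ge\kappa$, so $Z=C_m$, while
$K_m-X_S\ge\sqrt n$. The last term of (\ref{eq:gap}) is therefore
$\Omega(\sqrt n)$, which suffices because $\sigma^2\le d^2n$.
\end{proof}

\end{document}
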